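# A Randomized Non-Interior Path-Following Method for $P_0+R_0$ LCP: Linear Convergence without a Nonsingularity Hypothesis, and a Polynomial Sign-Average Bound for $P$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Burke and Xu prove global linear convergence of non-interior path following for linear complementarity problems with a $P_0$ and $R_0$ matrix by assuming a uniform bound on the inverse Newton matrices. This bound forces the solution to be unique, and it enters the iteration count polynomially. We remove it by following a random path in the neighborhood of the central path and measuring steps in a weighted $\infty$-norm. For every $P_0$ and $R_0$ matrix, the iterates of the modified method converge to a solution with probability one, globally linearly and with asymptotic ratio at most $1-\Omega(1/n)$. After initialization, the expected number of iterations needed to reduce the smoothing parameter to $\epsilon$ is $O(2^nn^2\log(2+R/\epsilon))$, where $R$ bounds the neighborhood. The same bound holds for the *sum* over all sign changes $(SMS,Sq)$ of the data that retain the $R_0$ property, with $R$ a common bound. For a $P$-matrix and a uniformly random sign change, the expected number of Newton steps, initialization included, is polynomial in $n$ and in the logarithms of the condition number and the relative accuracy. For integer data of length $L$, an average of $O(n^3L\log 2n)$ steps in real arithmetic then gives the exact solution.

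**Key Words** linear complementarity, smoothing methods, path-following methods, $P_0$ matrices, average complexity

## 1 INTRODUCTION

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *linear complementarity problem* is the following.

LCP$(q,M)$: Determine vectors $x,y\in\mathbb R^n$ with
$$Mx-y+q=0,\tag{1.1}$$
$$x\ge0,\quad y\ge0,\quad x^Ty=0.\tag{1.2}$$

Non-interior path-following methods replace (1.2) by $\Phi(x,y,\mu)=0$ and drive $\mu>0$ to zero. Here $\Phi$ is the Chen–Harker–Kanzow–Smale function [7, 15, 20],
$$\Phi_i(x,y,\mu)=x_i+y_i-\sqrt{(x_i-y_i)^2+4\mu^2}.$$
The iterates satisfy (1.1) and stay in a neighborhood $\|\Phi(x,y,\mu)\|\le\beta\mu$ of the central path. The Newton matrix is
$$N(T)=\begin{bmatrix}M&-I\\ I-T&I+T\end{bmatrix},\qquad T=\operatorname{diag}\Big(\frac{x_i-y_i}{\sqrt{(x_i-y_i)^2+4\mu^2}}\Big).$$

Burke and Xu [5] analyze such a method when $M$ is both a $P_0$ and an $R_0$ matrix, allowing any norm in the neighborhood. They show that all accumulation points are solutions. To obtain a rate they impose their Hypothesis (B), which requires $\|N(T)^{-1}\|_\infty\le C$ throughout the neighborhood. Their estimate then allows on the order of $C^2$ iterations per digit. Hypothesis (B) implies that the solution is unique [5, Proposition 4.1], and even for a $P$-matrix, $C$ can be exponential in the input length. Similar assumptions appear in [4, 8, 18, 22], and the complexity bounds in [6] also involve a condition number.

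Polynomial bounds for path following have relied on convexity or on a measure of the distance from it. Dai, Diao, Liu and Zhang [10] give one for a smoothing Newton method in symmetric cone programming. Interior-point bounds for sufficient matrices depend polynomially on the handicap $\kappa$ [16], or on its best value under row scaling [12]. Ma, Végh and Vladu [17] recently lowered this dependence to $\sqrt{1+\kappa}$. The handicap can be exponentially large for a $P$-matrix and infinite for a $P_0$ and $R_0$ matrix.

We use the fact that the $\infty$-norm neighborhood is a union of paths
$$\mathcal C_h=\{(x,y,\mu):\ \mu>0,\ Mx-y+q=0,\ \Phi(x,y,\mu)=2\mu h\},\tag{1.3}$$
where $h$ ranges over a cube. Our algorithm follows one of them, chosen at random, with $\lceil\log_2(n+1)\rceil$ Newton steps per iteration. For $q\ne0$ we prove the following.

(1) If $M$ is a $P_0$ and $R_0$ matrix, then with probability one the iterates converge to a solution at a global linear rate, with asymptotic ratio at most $1-\Omega(1/n)$. We do not assume Hypothesis (B), uniqueness, sufficiency or strict complementarity.

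(2) For the same matrices, the expected number of iterations after initialization is $O(2^nn^2\log(2+R/\epsilon))$, where $\epsilon$ is the final value of $\mu$. The data enter only through a bound $R$ on the neighborhood. The same estimate bounds the sum over all problems LCP$(Sq,SMS)$ for which $S$ is a diagonal $\pm1$ matrix and $SMS$ is an $R_0$ matrix, if $R$ bounds all their neighborhoods.

(3) If $M$ is a $P$-matrix, all $2^n$ sign changes are admissible. They share the same handicap and the same constant $C=\sup_T\|N(T)^{-1}\|_\infty$. Averaged over them and over $h$, the number of Newton steps, initialization included, is
$$O\Big(\big(n^3\log(4nC)+n^2\log(\|q\|_\infty/\epsilon)\big)\log 2n\Big)\qquad(0<\epsilon<\|q\|_\infty).$$
Thus the factor $C^2$ is replaced on average by $\log C$.

To our knowledge, (2) is the first bound for Newton path following on all $P_0$ and $R_0$ problems in which the coefficient of $\log(1/\epsilon)$ depends only on $n$. We also know of no earlier polynomial average bound for such a method on arbitrary $P$-matrices.

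These results have limits. They concern a modified algorithm and do not determine the rate of the one in [5]. For a single problem, the factor $2^n$ is no better than enumerating bases, and we claim no polynomial worst-case bound. For *pivoting* methods, quadratic average bounds under sign invariance are classical; see Todd [21] and Adler and Megiddo [1].

Several ingredients come from earlier work. Paths whose residual shrinks with the smoothing parameter appear in Hotta and Yoshise [14]. The idea of deriving a local weighted norm from Rump's theorem [19] is due to Ma, Végh and Vladu [17], who bound the weights by the handicap. Dedieu, Malajovich and Shub [11] apply Bézout's theorem across sign patterns to bound the average curvature of central paths in linear programming. Random homotopies are a standard tool for polynomial systems [2]. Our initialization adds one index at a time, as in [21, 23].

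The new link is Lemma 2.4. It bounds the weighted speed of a path by Jacobian determinants of the whole family (1.3), and these can be integrated by counting solutions of quadratic equations.

Section 2 develops the properties of the paths. The algorithm is given in Section 3, and Section 4 proves the convergence and complexity results.

We write $\|\cdot\|$ for the $\infty$-norm, $e$ for the vector of ones and $e_j$ for a unit vector. Scalar functions act on vectors componentwise. For a diagonal matrix, $|D|\le r$ means that all entries lie in $[-r,r]$. A *signature* is a diagonal matrix with diagonal entries $\pm1$. A matrix is $P_0$ (respectively $P$) if its principal minors are nonnegative (respectively positive). It is $R_0$ if zero is the only solution of LCP$(0,M)$. Every $P$-matrix is $R_0$. Computation is in exact real arithmetic with square roots.

## 2 THE PATHS IN A NEIGHBORHOOD OF THE CENTRAL PATH

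From now on $M$ is a $P_0$ matrix, so $\det(I+M)>0$. Put
$$A=(I+M)^{-1}(I-M),\qquad b=-(I+M)^{-1}q,\qquad \psi(s)=\sqrt{1+s^2},$$
and use the variables
$$\nu=\frac1\mu,\qquad z=\frac{x-y}{2\mu},\qquad w=\frac{x+y}{2\mu}.$$
Then (1.1) is equivalent to $z=Aw+\nu b$, and $\Phi=2\mu(w-\psi(z))$. The path $\mathcal C_h$ is therefore given by $w=\psi(z)+h$ and
$$G(z):=z-A\psi(z)=Ah+\nu b.\tag{2.1}$$
Replacing $(M,q)$ by $(SMS,Sq)$, for a signature $S$, replaces $(A,b)$ by $(SAS,Sb)$ and preserves the principal minors.

With a point $z$ we associate $t=\operatorname{arsinh}z$ and
$$T=\operatorname{diag}(\tanh t),\qquad \Psi=\operatorname{diag}(\cosh t),\qquad J=G'(z)=I-AT,$$
$$H=\Psi^{-1}J^{-1}A\Psi^{-1},\qquad v(z,d)=\Psi^{-1}J^{-1}d\quad(d\in\mathbb R^n).$$
The inverse of $J$ exists because, for any diagonal $T$,
$$\det(I-AT)=\frac{\det\big((I-T)+(I+T)M\big)}{\det(I+M)}=\sum_{K}\frac{\det M_{KK}}{\det(I+M)}\prod_{i\notin K}(1-T_{ii})\prod_{i\in K}(1+T_{ii}).\tag{2.2}$$
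The sum runs over all index sets $K$, and it is positive when all $|T_{ii}|<1$. For diagonal $D$ we also have
$$I-A(T+D\Psi^{-2})=J\Psi(I-HD)\Psi^{-1}.\tag{2.3}$$

**Lemma 2.1** *(i) If $D$ is diagonal and $|D|\le1/2$, then $\det(I-HD)\ge\prod_i(1-2|D_{ii}|)$.*

*(ii) If $M$ is also an $R_0$ matrix, then $G$ is a diffeomorphism of $\mathbb R^n$.*

**Proof.** (i) Since $\Psi^{-2}=(I-T)(I+T)$, adding $D\Psi^{-2}$ to $T$ multiplies each of the numbers $1\pm T_{ii}$ by at least $1-2|D_{ii}|$. Apply (2.2) and (2.3).

(ii) The mean value theorem, applied in each coordinate, gives $G(z)-G(z')=(I-A\bar T)(z-z')$ with all $|\bar T_{ii}|<1$. So $G$ is an injective local diffeomorphism. If $G$ were bounded along a sequence tending to infinity, a limiting direction $u\ne0$ would satisfy $u=A|u|$. Then $(|u|+u,|u|-u)$ would solve LCP$(0,M)$. Hence $G$ is proper, and its image is both open and closed. ∎

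Hypothesis (B) may fail on the neighborhood, but it holds along almost every path in it.

**Theorem 2.1** *Let $M$ be a $P_0$ and $R_0$ matrix, and fix $q$. For all $h$ outside a semialgebraic set of dimension less than $n$, the matrices $J$ along $\mathcal C_h$ tend to a nonsingular limit as $\mu\downarrow0$. In particular, $N(T)^{-1}$ remains bounded.*

**Proof.** The path is semialgebraic, so $T$ has a limit $T^\infty$. Let $U=\{i:|T^\infty_{ii}|=1\}$, and suppose that $\det(I-AT^\infty)=0$. Every term of (2.2) then vanishes, either through its minor or through a factor with $i\in U$. Thus $\det(I-AT)=0$ for every diagonal $T$ that agrees with $T^\infty$ on $U$.

Let $\psi^\infty(z)_i$ equal $T^\infty_{ii}z_i$ for $i\in U$ and $\psi(z_i)$ otherwise, and set
$$\Theta(w,\mu)=w-\psi^\infty(Aw+b/\mu).$$
The derivative of $\Theta$ in $w$ is singular everywhere. By the theorems of Sard and Fubini, the semialgebraic set
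$$Y=\{(\Theta(w,\mu),\mu):w\in\mathbb R^n,\ \mu>0\}$$
is null in $\mathbb R^{n+1}$. Therefore $\dim Y\le n$ and $\dim(\overline Y\setminus Y)<n$ [3, Section 2.8].

Along the path, $\Theta=h+\psi(z)-\psi^\infty(z)\to h$, so $(h,0)\in\overline Y\setminus Y$. There are finitely many choices of $U$ and of the signs on $U$, which proves the first assertion. The second follows from $|\det N(T)|=\det(I+M)\det J$. ∎

As an example, take $M=\begin{bmatrix}1&1\\1&1\end{bmatrix}$ and $q=-e$. The solutions form a segment. The central path tends to its midpoint, where the Newton matrix degenerates. If $h_1>h_2$, then $\mathcal C_h$ tends to $x=(1,0)$ with $x_2,y_2=O(\mu)$, and the inverse Newton matrices stay bounded.

Theorem 2.1 gives no estimate of the bound. The remainder of this section replaces that bound by a quantity whose integral can be controlled.

Let $\rho_0(B)$ be the largest modulus of a real eigenvalue of $SB$ over all signatures $S$. Rump [19] proves that the geometric mean of the absolute entries of $B$ along any cycle, loops included, is at most $(3+2\sqrt2)\rho_0(B)$; see also [17, Theorem 2.10]. We use the following immediate consequence.

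**Lemma 2.2** [19] *Let $B$ be a real square matrix and $r>0$. Suppose that $\det(I-BD)\ne0$ for every diagonal $D$ with all $|D_{ii}|<1/r$. Then, for distinct $i_1,\dots,i_s$ with $s\ge1$,*
$$|B_{i_1i_2}B_{i_2i_3}\cdots B_{i_si_1}|\le(6r)^s.$$

Call $p\ge e$ an *$\alpha$-weight* for $z$ if $p_i|H_{ij}|\le\alpha p_j$ for all $i,j$. Write $\|u\|_p=\max_ip_i|u_i|$. In this norm, $H$ has operator norm at most $n\alpha$.

By Lemmas 2.1(i) and 2.2, the product along a cycle of length $s$ in $H$ has modulus at most $12^s$. For $\alpha\ge12$ define
$$p^\alpha_j(z)=\max\Big\{\prod_{l=1}^{s-1}\frac{|H_{i_li_{l+1}}|}{\alpha}:\ s\ge1,\ i_1,\dots,i_s\text{ distinct},\ i_s=j\Big\}.\tag{2.4}$$
Deleting a cycle from a walk cannot decrease its product, so the maximum over all walks is the same. Hence $p^\alpha(z)$ is an $\alpha$-weight. The Bellman–Ford recursion computes it in $O(n^3)$ operations. Multiplying the defining inequalities of a weight along a sequence in (2.4) gives
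$$p^\alpha(z)\le p\ \text{ for every $\alpha$-weight }p,\qquad p^\alpha(z)\le2^{n-1}p\ \text{ for every $2\alpha$-weight }p.\tag{2.5}$$

**Lemma 2.3** *Let $p$ be an $\alpha$-weight for $z$, with $\alpha\ge50$, and suppose that $\|t'-t\|\le1/(4n\alpha)$. Then $p$ is a $2\alpha$-weight for $z'=\sinh t'$, and $\|v(z',d)\|_p\le2\|v(z,d)\|_p$ for every $d$.*

**Proof.** Put $\theta=1/(4n\alpha)\le1/200$, $D=\Psi^2(T'-T)$ and $Q=\Psi(\Psi')^{-1}$. Then $|D|\le\theta\exp(2\theta)$ and $|Q|\le\exp\theta$. Thus $\|HD\|_p<1/3$ and $\|(I-HD)^{-1}\|_p\le3/2$. By (2.3),
$$v(z',d)=Q(I-HD)^{-1}v(z,d),\qquad H'=Q(I-HD)^{-1}HQ.$$
Since $\tfrac32\exp(2\theta)<2$, we obtain the bound on $v(z',d)$, and also $\|H'e_j\|_p\le2\|He_j\|_p\le2\alpha p_j$. ∎

For $v=v(z,d)$, an index set $E$ and $i\in E$, define
$$\Delta(i,E)=\big|\det[\,H_{E,E\setminus\{i\}}\ \ v_E\,]\big|,\qquad V(z,d)=\sum_{i=1}^n\sum_{E\ni i}\Delta(i,E).$$
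The function $V$ is used only in the analysis.

**Lemma 2.4** *For all $z$ and $d$, we have $\|v(z,d)\|_{p^{50}(z)}\le72\,V(z,d)$.*

**Proof.** Let $K=\{i_1,\dots,i_s\}$ consist of distinct indices, and put
$$W=|H_{i_1i_2}\cdots H_{i_{s-1}i_s}v_{i_s}|.$$
Fix $V'>V(z,d)$, let $a=2^{4-s}/V'$, and form the bordered matrix
$$B=\begin{bmatrix}H_{KK}&v_K\\ a\,e_{i_1}^T&0\end{bmatrix}.$$
For diagonal $D$ with $|D|\le1/4$, expand $\det(I-BD)$ in the principal minors of $B$.

The terms that avoid the border sum to $\det(I-H_{KK}D_{KK})$, which is at least $2^{-s}$ by Lemma 2.1(i). The minor on a set $E\subseteq K$ together with the border vanishes unless $i_1\in E$, and in that case its modulus is $a\Delta(i_1,E)$. Its coefficient contains at least two entries of $D$. These terms therefore have total modulus at most $aV(z,d)/16<2^{-s}$.

So Lemma 2.2 applies with $r=4$. The cycle through the border and $i_1,\dots,i_s$ gives $aW\le24^{s+1}$, that is,
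$$W\le72\cdot48^{s-1}V'.$$
Let $V'\downarrow V(z,d)$ and use (2.4). ∎

The next theorem is the main estimate. The $2^n$ sign changes correspond to the $2^n$ choices of sign for the square roots in $\Phi$. They therefore share one system of quadratic equations and one Bézout bound.

**Theorem 2.2** *Let $M$ be a $P_0$ matrix, and let $\mathcal S$ be a set of signatures $S$ for which $SMS$ is an $R_0$ matrix. Fix $c,d\in\mathbb R^n$ and $\Lambda>0$. For $S\in\mathcal S$, let $z_S(h,\nu)=\sinh t_S(h,\nu)$ solve*
$$z-SAS\psi(z)=SASh+S(c+\nu d),$$
*and let $V_S(h,\nu)=V(z_S,Sd)$, computed with the matrix $SAS$. If $h$ is uniform on $[-\beta,\beta]^n$ and $\beta\ge n$, then*
$$\sum_{S\in\mathcal S}\mathbb E\int_{\{\nu\in\mathbb R:\ \|t_S(h,\nu)\|\le\Lambda\}}V_S(h,\nu)\,d\nu\ \le\ 10\cdot2^n\,n\Lambda .$$

**Proof.** Fix $i$ and $E\ni i$. Put $F=E\setminus\{i\}$ and $s=|F|$. Differentiating the equation for $z_S$ gives $\partial t/\partial h=H\Psi$ and $\partial t/\partial\nu=v$. Hence
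$$\Delta(i,E)=\Big|\det\frac{\partial t_E}{\partial(h_F,\nu)}\Big|\ \prod_{j\in F}\frac1{\cosh t_j}.\tag{2.6}$$
Substitute $g=Sh$, $u=Sz_S$ and $\tau=St_S$. The vector $g$ is again uniform on the cube, and (2.6) holds with $(\tau,g)$ in place of $(t,h)$. Since $\psi$ is even, the equation becomes
$$u=Aw+c+\nu d,\qquad w=S\psi(u)+g.\tag{2.7}$$

Fix $g_j$ for $j\notin F$, and fix $r\in\mathbb R^E$. We claim that at most $2^n$ triples $(S,g_F,\nu)$ satisfy $\tau_E=r$ and have a nonzero determinant in (2.6).

Each such triple gives a point $(w,\nu)\in\mathbb R^{n+1}$. Regard $u$ as the affine function $Aw+c+\nu d$. The point then solves
$$u_E=\sinh r,\qquad (w_j-g_j)^2=1+u_j^2\quad(j\notin F).\tag{2.8}$$
This system has $s+1$ linear equations and $n-s$ equations of degree at most two. It does not involve $S$ or $g_F$.

The solution is nondegenerate. Indeed, let $(\dot w,\dot\nu)$ lie in the kernel of the derivative of (2.8), and put
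$$\dot u=A\dot w+\dot\nu d,\qquad \dot g_j=\dot w_j-S_{jj}\psi'(u_j)\dot u_j.$$
The quadratic equations give $\dot g_j=0$ for $j\notin F$. By (2.7), $\dot u$ is then the derivative of $u$ in the direction $(\dot g_F,\dot\nu)$. Since $\dot u_E=0$ and the determinant in (2.6) is nonzero, this direction is zero. Thus $\dot u=0$ and $\dot w=0$.

By Bézout's theorem, (2.8) has at most $2^{n-s}$ nondegenerate solutions. A solution determines $S_{jj}=\operatorname{sign}(w_j-g_j)$ for $j\notin F$. Each of the $2^s$ choices of the remaining signs then determines $g_F$. This proves the claim.

Apply the area formula to each map $(g_F,\nu)\mapsto\tau_E$, on the open set where its Jacobian is nonzero. The claim gives
$$\sum_{S\in\mathcal S}\iint_{|\tau_i|\le\Lambda}\Delta(i,E)\,dg_F\,d\nu\le2^n\int_{|r_i|\le\Lambda}\prod_{j\in F}\frac1{\cosh r_j}\,dr=2^n\cdot2\Lambda\,\pi^s.$$
Divide by $(2\beta)^s$, average over the other coordinates of $g$, and sum over $F$ and $i$. The result is at most
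$$2^n\cdot2n\Lambda\Big(1+\frac{\pi}{2\beta}\Big)^{n-1},$$
and the last factor is at most $\exp(\pi/2)<5$. ∎

## 3 A PREDICTOR-CORRECTOR ALGORITHM

The Newton step from $z$ for the equation $G(z)=c$ is
$$z^+=z+\Psi\delta,\qquad \delta=\delta(z,c):=v(z,c-G(z)).$$
We call $c$ the *target*. The new residual is
$$c-G(z^+)=Af,\qquad f=\psi(z^+)-\psi(z)-T(z^+-z)\ge0.\tag{3.1}$$
When $c=Ah+\nu b$, we also set
$$w^+=Tz^++\Psi^{-1}e+h=\psi(z^+)+h-f,\qquad\text{so that}\quad z^+=Aw^++\nu b.\tag{3.2}$$
Since $\Phi$ is positively homogeneous, this is the Newton step in $(x,y,\mu)$ used in [5], with new parameter $\mu=1/\nu$ and right-hand side $2\mu h$ for $\Phi$.

Let
$$\eta=\frac1{1600\,n},\qquad m=\lceil\log_2(n+1)\rceil,\qquad p(z)=p^{100}(z).$$
We say that $z$ is *centered at* $c$ if $\|\delta(z,c)\|_{p(z)}\le\eta$. We assume $q\neq0$, since otherwise zero solves the problem.

**The Algorithm**

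**Step 0:** (Initialization) Choose $\mu_0>0$, put $\nu_0=1/\mu_0$, and draw $h$ uniformly from $[-n,n]^n$. Use Start I or Start II below to obtain $z^0$ centered at $Ah+\nu_0b$.

**Step 1:** (The Predictor Step) Set
$$\nu_{k+1}=\nu_k+\frac{\eta}{\|v(z^k,b)\|_{p(z^k)}},\qquad\mu_{k+1}=\frac1{\nu_{k+1}}.\tag{3.3}$$
Take one Newton step from $z^k$ with target $Ah+\nu_{k+1}b$.

**Step 2:** (The Corrector Steps) Take $m-1$ more Newton steps with the same target. Let $(z^{k+1},w^{k+1})$ be the result of the last of these $m$ steps. Set
$$(x^{k+1},y^{k+1})=\mu_{k+1}\,(w^{k+1}+z^{k+1},\ w^{k+1}-z^{k+1})$$
and go to Step 1.

**Remarks.**

- Steps 1 and 2 can *track* any segment of targets $c+\nu d$. Use $d$ in place of $b$ in (3.3), with $\eta/0=\infty$, and shorten the last step so that it stops at the endpoint.

- *Start I* accepts any $x^0$. With $y^0=Mx^0+q$, the point $z=(x^0-y^0)/(2\mu_0)$ is centered at $G(z)$. Track the segment from $G(z)$ to $Ah+\nu_0b$.

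- *Start II* is for $P$-matrices and has stages $\ell=1,\dots,n$. Stage $\ell$ works in dimension $\ell$ with the leading parts $A^{(\ell)}$, $b^{(\ell)}$ and $h^{(\ell)}$. First, continue the Newton steps for the last target of stage $\ell-1$. After each one, extend the result $(z,w)$ by
$$z_\ell=\sum_{j<\ell}A_{\ell j}w_j+\nu_0b_\ell,\qquad\text{and put}\quad g=(h^{(\ell-1)},-\psi(z_\ell)).$$
Stop when the extended $z$ is centered at $A^{(\ell)}g+\nu_0b^{(\ell)}$. For $\ell=1$ no step is needed. Then track the segment from this target to $A^{(\ell)}h^{(\ell)}+\nu_0b^{(\ell)}$.

- Each Newton step and each computation of weights costs $O(n^3)$ operations. No condition number has to be known.

**Theorem 3.1** *Let $M$ be a $P_0$ and $R_0$ matrix, and write $z(\nu)=\sinh t(\nu)=G^{-1}(c+\nu d)$. Suppose that $z$ is centered at $c+\bar\nu d$, and let*
$$\bar\nu\le\nu\le\bar\nu+\eta/\|v(z,d)\|_{p(z)}.$$

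*(i) Newton's method from $z$ with target $c+\nu d$ converges to $z(\nu)$, and $\|t(\nu)-t\|\le4\eta$. The vector $f$ of its $j$th step satisfies $\|f\|\le4^{-2^j}$. Its $m$th iterate is centered at $c+\nu d$.*

*(ii) We have*
$$\|v(z,d)\|_{p(z)}\le2\,\|v(z(\nu),d)\|_{p^{50}(z(\nu))}\le144\,V(z(\nu),d).$$

*Consequently the iterations are well defined. From a centered point, the number needed to cross $[\nu',\nu'']$ is at most*
$$1+\frac{144}{\eta}\int_{\nu'}^{\nu''}V(z(\nu),d)\,d\nu.\tag{3.4}$$

**Proof.** Consider a Newton step with $\|\delta\|\le1/800$. Since $\psi$ is 1-Lipschitz, its values between $z_i$ and $z_i^+$ are within a factor $1\pm1/800$ of $\psi(z_i)$. Using $\psi''=\psi^{-3}$ and $dt/dz=1/\psi$, we obtain
$$0\le\psi(z_i^+)f_i\le\delta_i^2,\qquad|t_i^+-t_i|\le1.01\,|\delta_i|.\tag{3.5}$$

Let $p=p(z)$, and let $\delta^0,\delta^1,\dots$ be the scaled Newton steps. We show by induction that
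$$\|\delta^j\|_p\le8\eta\,4^{-2^j}.\tag{3.6}$$
For $j=0$, this follows from $\delta^0=\delta(z,c+\bar\nu d)+(\nu-\bar\nu)v(z,d)$.

Suppose (3.6) holds up to $j$. By (3.5), the first $j+1$ steps move $t$ by less than $3\eta$. Since $4\eta=1/(400n)$, Lemma 2.3 shows that $p$ is a 200-weight at the new iterate. By (3.1), the next scaled step is $H^+\Psi^+f$. Hence (3.5) and $p\ge e$ give
$$\|\delta^{j+1}\|_p\le200n\,\|\delta^j\|_p^2\le8\eta\,4^{-2^{j+1}}.$$

The iterates therefore converge, and (3.1) shows that their limit is $z(\nu)$. The bounds on $t(\nu)$ and $f$ follow from (3.5) and (3.6). By (2.5), the weight $p^{100}$ at the $m$th iterate is at most $2^{n-1}p$. Since $2^m\ge n+1$, we have $2^{n-1}\cdot8\eta\,4^{-2^m}\le\eta$. This proves (i).

Now apply Lemma 2.3 at $z(\nu)$ with $\bar p=p^{50}(z(\nu))$. It shows that $\bar p$ is a 100-weight for $z$, so $p\le\bar p$ by (2.5). It also gives $\|v(z,d)\|_{\bar p}\le2\|v(z(\nu),d)\|_{\bar p}$. Lemma 2.4 completes (ii).

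By (ii) and (3.3), the integral of $V$ over any full predictor interval is at least $\eta/144$. This gives (3.4). ∎

In particular, Start I terminates, because $V$ is continuous. For $k\ge1$, (3.2) gives $y^k=Mx^k+q$ and $\Phi(x^k,y^k,\mu_k)=2\mu_k(h-f)$ with $0\le f\le e$. Since $0\le\psi(s)-|s|\le1$, it follows that
$$\|\Phi(x^k,y^k,\mu_k)\|\le2(n+1)\mu_k,\qquad\|\min(x^k,y^k)\|\le(n+1)\mu_k.\tag{3.7}$$

## 4 CONVERGENCE

We first obtain linear convergence, and convergence of the whole sequence, without Hypothesis (B).

**Theorem 4.1** *(Global Linear Convergence) Let $M$ be a $P_0$ and $R_0$ matrix, let $q\ne0$, and use Start I. For almost every $h$ there are constants $\lambda<1$ and $\Gamma$, depending on $M,q,h,\mu_0$, and a solution $(x^*,y^*)$ such that*
$$\mu_{k+1}\le\lambda\mu_k\quad(k\ge0),\qquad\|(x^k,y^k)-(x^*,y^*)\|\le\Gamma\mu_k\quad(k\ge1).$$
*Moreover,*
$$\limsup_{k\to\infty}\frac{\mu_{k+1}}{\mu_k}\le\Big(1+\frac1{3200\,n}\Big)^{-1}.$$

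**Proof.** Take $h$ as in Theorem 2.1, and let $z(\nu)$ solve (2.1) for $\nu\ge\nu_0$. Along this path $J^{-1}$ is bounded, and hence so are $H$ and $\bar p=p^{50}(z(\nu))$. We have $Jz'=b$ and $Jz=\nu b+A(\Psi^{-1}e+h)$. Therefore
$$z-\nu z'=J^{-1}A(\Psi^{-1}e+h)\quad\text{is bounded}.\tag{4.1}$$

Put $v=v(z(\nu),b)=\Psi^{-1}z'$. Each $z_i$ is semialgebraic in $\nu$, so one of two cases occurs as $\nu\to\infty$.

- If $|z_i|\to\infty$, then $\nu|v_i|\to1$ by (4.1). Column $i$ of $H$ tends to zero, so eventually $\bar p_i=1$.
- If $z_i$ has a finite limit, then the semialgebraic function $\nu z_i'$ tends to zero, since any other limit would make $z_i$ unbounded. Thus $\nu\bar p_iv_i\to0$.

Hence $\nu\|v\|_{\bar p}$ is bounded and has upper limit at most one. By (3.3) and Theorem 3.1(ii),
$$\frac{\nu_{k+1}}{\nu_k}\ge1+\frac{\eta}{2\nu_k\|v(z(\nu_k),b)\|_{\bar p}}.$$
This proves both assertions about $\mu_k$.

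The derivative of $\mu z(1/\mu)$ with respect to $\mu$ is the left side of (4.1). So $\mu z(1/\mu)=\zeta+O(\mu)$ for some vector $\zeta$.

By (3.1) and the mean value theorem, $(I-A\bar T)(z(\nu_k)-z^k)=Af$, where $\bar T=\operatorname{diag}(\tanh\bar t)$ and $\|\bar t-t(\nu_k)\|\le4\eta$. The functions $\log(1\pm\tanh s)$ are 2-Lipschitz, so (2.2) gives
$$\det(I-A\bar T)\ge\exp(-8n\eta)\det J(z(\nu_k)).$$
These determinants are bounded away from zero. Thus $z^k-z(\nu_k)$ is bounded. By (3.2), so is $w^k-|z^k|$. It follows that
$$(x^k,y^k)=(|\zeta|+\zeta,\ |\zeta|-\zeta)+O(\mu_k).$$
The limit satisfies (1.1) and (1.2). ∎

We next count the iterations before the asymptotic regime as well. Let $k_S(\epsilon)$ be the first $k$ with $\mu_k\le\epsilon$ when the algorithm is applied to LCP$(Sq,SMS)$. Step 0 is not included in this count.

**Theorem 4.2** *(A Rate Independent of the Data) Let $M$ be a $P_0$ matrix and $q\ne0$. Let $\mathcal S$ be a set of signatures $S$ for which $SMS$ is an $R_0$ matrix. Let $R$ bound $\|(x,y)\|$ on the paths $\mathcal C_h$ of these problems for $\|h\|\le n$ and $\mu\le\mu_0$. Then, for $0<\epsilon<\mu_0$,*
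$$\sum_{S\in\mathcal S}\mathbb E\,[k_S(\epsilon)-1]\le c_0\,2^nn^2\log(1+2R/\epsilon),\qquad c_0=2.4\cdot10^6.$$

**Remark.** A finite $R$ exists by [5, Lemma 2.1], which states that for an $R_0$ matrix the points satisfying (1.1) and $\|\Phi\|\le\beta\mu$ with $0<\mu\le\mu_0$ form a bounded set. The choice $\mathcal S=\{I\}$ gives a bound for each individual $P_0$ and $R_0$ problem.

**Proof.** For $\nu_0\le\nu\le1/\epsilon$, the paths satisfy $\|z\|\le R/\epsilon$. Hence $\|t\|\le\log(1+2R/\epsilon)$. Combine (3.4) with Theorem 2.2, taking $c=0$, $d=b$ and $\beta=n$. The resulting constant is $144\cdot1600\cdot10<c_0$. ∎

For a $P$-matrix we can also bound the cost of Step 0. By (2.2), the number
$$C=\max\{\|N(T)^{-1}\|:\ T\text{ diagonal},\ |T|\le1\}$$
is finite. It is unchanged when $M$ is replaced by $SMS$. The last block row of $N(T)$ shows that $C\ge1/2$.

**Theorem 4.3** *(Polynomial Average Complexity) Let $M$ be a $P$-matrix, $q\ne0$, $\mu_0=\|q\|$ and $0<\epsilon<\mu_0$. Apply the algorithm with Start II to LCP$(Sq,SMS)$, where $S$ is a uniformly random signature independent of $h$. The expected total number of Newton steps until $\mu_k\le\epsilon$ is*
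$$O\Big(\big(n^3\log(4nC)+n^2\log(\mu_0/\epsilon)\big)\log2n\Big),$$
*with an absolute implied constant.*

**Proof.** Suppose that $z=Aw+\nu b$ and $w=Tz+u$, with $T$ diagonal and $|T|\le1$. Then $N(T)$ maps $(x,y)=\mu(w+z,w-z)$ to $(-q,2\mu u)$. Using this once as it stands and once with $q=0$, we get
$$\|z\|\le\nu\|(x,y)\|\le C\max\{\nu\|q\|,\,2\|u\|\},\qquad\|(I-AT)^{-1}A\|\le2C.\tag{4.2}$$
These bounds hold for every signature. Padding $T$, $u$ and $w$ with zeros shows that the bounds on $z$ and on the matrix also hold for the leading subsystems.

On $\mathcal C_h$ we may take $u=\Psi^{-1}e+h$. Thus Theorem 4.2 applies to all signatures with $R=2(n+1)C\mu_0$. After Step 0, the expected number of iterations is therefore $O(n^2\log(4nC\mu_0/\epsilon))$.

Now consider stage $\ell$ of Start II. We first check that Sections 2 and 3 apply to it. For $|T|\le1$,
$$\det(I-A^{(\ell)}T)=\det(I-A\operatorname{diag}(T,0))>0.$$
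Taking $T=-I$ shows that $M'=(I+A^{(\ell)})^{-1}(I-A^{(\ell)})$ exists and that $\det(I+M')>0$. Also $A^{(\ell)}=(I+M')^{-1}(I-M')$. Evaluating (2.2) for $M'$ at the signatures shows that $M'$ is a $P$-matrix, as required.

By (3.2), the extended point at the beginning of the stage has residual $A^{(\ell)}(f,0)$. By (4.2), its scaled Newton step has norm at most $2C\|f\|$, and its weights are at most $(2C)^{n-1}$. It is therefore centered once
$$(2C)^n\|f\|\le\frac1{1600n}.$$
By Theorem 3.1(i), $O(n\log(4nC))$ extra Newton steps are more than enough.

Next, (3.2) and (4.2), with $w_j=0$ for $j\ge\ell$, give $|z_\ell|\le2(n+1)C$ for the appended coordinate. Every shift vector on the segment from $g$ to $h^{(\ell)}$ thus has norm at most $1+2(n+1)C$. A second application of (4.2) shows that the exact solutions along the tracked segment satisfy
$$\|z\|\le4C\big(1+(n+1)C\big).$$
Hence $\|t\|=O(\log(4nC))$ there.

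For the problem with signature $S$, this segment lies on the line
$$SASh+S(\nu_0b+\nu Ae_\ell),\qquad\nu\in\mathbb R,$$
where all objects are truncated to dimension $\ell$. Since $V(z,\sigma d)=|\sigma|V(z,d)$ for real $\sigma$, the integral in (3.4) does not depend on the affine parametrization of the segment. Apply Theorem 2.2 in dimension $\ell$, with $c=\nu_0b^{(\ell)}$, $d=A^{(\ell)}e_\ell$ and $\beta=n\ge\ell$. It shows that the stage takes $O(\ell^2\log(4nC))$ iterations on average.

Sum over $\ell$, and use the fact that each iteration contains $O(\log2n)$ Newton steps. ∎

**Corollary 4.1** *Let $M$ be an integer $P$-matrix and $q$ an integer vector, of total encoding length $L$. For a uniformly random signature $S$, LCP$(Sq,SMS)$ can be solved exactly with an expected number $O(n^3L\log2n)$ of Newton steps in real arithmetic, followed by one linear solve.*

**Proof.** We may assume $q\ne0$. The principal minors are at least one, so (2.2) gives $|\det N(T)|\ge2^n$. The cofactors of $N(T)$ are at most $2^{O(L)}$ in modulus. Thus $\log(4nC)=O(L)$.

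As in [9], there is a diagonal $T$ with $|T|\le1$ such that
$$2\min(x^k,y^k)=(I-T)(x^k-x^*)+(I+T)(y^k-y^*).$$
By (3.7), the iterate is therefore within $2C(n+1)\mu_k$ of the solution. By Cramer's rule, the positive entries of the solution are at least $2^{-O(L)}$.

So once $\mu_k\le\epsilon$, for a suitable $\epsilon=2^{-O(L)}$, the set $K=\{i:x_i^k>y_i^k\}$ contains every $i$ with $x_i^*>0$ and no $i$ with $y_i^*>0$. The affine constraint, together with $y_i=0$ for $i\in K$ and $x_i=0$ otherwise, is a nonsingular linear system whose solution is $(x^*,y^*)$. Apply Theorem 4.3. ∎

**Remark.** The sign changes have a direct meaning for turn-based stochastic games with two actions per state and discount factor $\gamma<1$. The LCP of such a game has data $(SMS,Sq)$, where $S$ records the owner of each state and
$$M=(I-\gamma P_1)(I-\gamma P_2)^{-1}$$
for stochastic matrices $P_1,P_2$ [13]. For $D=(I+T)/2$ we have $I-D+DM=(I-\gamma P)(I-\gamma P_2)^{-1}$, where $P=DP_1+(I-D)P_2$ is stochastic. Hence $M$ is a $P$-matrix and $C\le4/(1-\gamma)$. With uniformly random owners and arbitrary transitions and rewards, the bound of Theorem 4.3 is thus logarithmic in $1/(1-\gamma)$ for a given relative accuracy $\epsilon/\mu_0$.
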